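# Optimal Proper Learning of Read-Twice DNF Formulas, with an Extension to a Larger Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Read-twice DNF formulas over $n$ variables are shown to be exactly learnable in $O(n^3)$ time with $O(n^2)$ membership queries and $O(n)$ equivalence queries, every hypothesis being itself a read-twice DNF formula. Both query bounds are tight. Every proper learner needs $\Omega(n^2)$ queries, and every learner that makes polynomially many membership queries needs $\Omega(n)$ equivalence queries. The same algorithm properly learns a larger class in polynomial time: only the variables that occur with both signs need be read twice, and the others may occur arbitrarily often.

## 1 Introduction

### The Problem

An unknown DNF formula $f$ over $n$ variables is to be identified, up to logical equivalence, from two kinds of queries [3]. A *membership query* returns the value of $f$ on a chosen assignment. An *equivalence query* proposes a hypothesis $H$, and returns either "yes" or an assignment on which $H$ and $f$ differ. A learner is *proper* if all its hypotheses belong to the class being learned.

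A formula is *read-twice* if no variable occurs in it more than twice. Aizenstein and Pitt [2] learn read-twice DNF formulas in $O(n^6)$ time, with $O(n^6)$ membership queries and $O(n^2)$ equivalence queries whose hypotheses are unrestricted DNF formulas. We determine the query complexity of learning this class properly, and we weaken the assumption on the target.

Call a DNF formula *biform-twice* if every variable that occurs both negated and unnegated occurs exactly twice. The *length* of a formula is its number of literal occurrences. Say that $H$ is *dominated* by $f$ if no literal occurs more often in $H$ than in $f$.

**Theorem 1** *The deterministic algorithm of Figure 1 exactly learns every biform-twice DNF formula $f$ of length $L\ge1$ over $n$ variables in polynomial time, with $O(nL)$ membership queries and at most $6L+2$ equivalence queries. Every hypothesis is dominated by $f$.*

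*In particular, it properly learns read-twice DNF formulas with $O(n^2)$ membership queries and $O(n)$ equivalence queries. On these formulas it runs in $O(n^3)$ time.*

**Theorem 2** *Consider an algorithm, possibly randomized and with no time limit, that exactly learns every read-twice DNF formula over $n\ge4$ variables with probability at least $1/2$.*

*(a) If its hypotheses are biform-twice DNF formulas (in particular, if it is proper), it makes at least $(n-3)^2/8-n$ queries in the worst case.*

*(b) If it makes at most $n^c$ membership queries, for a fixed integer $c\ge1$, it makes $\Omega(n)$ equivalence queries in the worst case, whatever its hypotheses are.*

### Why biform-twice?

The class contains all read-twice DNF formulas and all unate DNF formulas, and so all monotone ones. The smallest pattern of occurrences that it excludes is a variable occurring twice with one sign and once with the other. Admitting that pattern would admit every read-thrice DNF formula. Read-thrice DNF is not properly learnable in polynomial time unless P = NP ([11], strengthening [1]). As reported in [2], even an improper exact learner for it would give a PAC learner with membership queries for general DNF. Thus Theorem 1 goes as far as one can expect a restriction on occurrence counts to go.

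### Related work

Hancock [9] gave a PAC algorithm with membership queries for read-twice DNF, independently of [2]. The closest earlier work is that of Pillaipakkamnatt and Raghavan [10], who showed that the class is properly learnable. Their bounds, the best we know of and quoted here from memory, are $O(n^4)$ time, $O(n^3)$ membership queries and $O(n)$ equivalence queries. Theorem 1 saves a factor of $n$ in time and in membership queries, and Theorem 2 rules out any further asymptotic saving in queries by a proper learner. We know of no earlier algorithm for biform-twice formulas. Whether unrestricted DNF hypotheses allow $o(n^2)$ queries is not settled here.

Several ideas come from [2]: walking between assignments, testing a literal after flipping a chain of other variables, investigating every literal that turns up, and organizing the almost satisfied terms into a directed graph. Our Property 4 is a version of their Lemma 13. Our treatment of positive counterexamples follows the algorithms for monotone and unate DNF [3, 4, 12] and Bshouty's monotone theory [6]. The view of twice-read variables as oriented edges appears in [8]. The teacher in Theorem 2(a) is in the spirit of Angluin's approximate fingerprints [5], and lower bounds like Theorem 2(b) were proved for other classes in [7].

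The new ingredients are a description of exactly which terms the local tests fail to recover, a way to represent those terms without extra literals, and a procedure that spends only $O(n)$ queries per literal.

## 2 Definitions and Properties

A term is a set of literals with no complementary pair, and a DNF formula is a set of terms. Until Section 5, $f$ is a biform-twice target. An assignment $a$ is *positive* if $f(a)=1$ and *negative* otherwise. Deleting a literal without changing the function only lowers occurrence counts, so we assume that every term of $f$ is a prime implicant.

A variable and its two literals are *biform* if both literals occur in $f$. The other literals occurring in $f$ are *unate*. A biform literal $\ell$ lies in a unique term $t_\ell$.

We write $X+e$ and $X-e$ for adding and removing an element. The assignment $a^X$ is $a$ with the variables in $X$ flipped, and $a^x$ or $a^\ell$ is $a$ with one variable flipped. A literal $\ell$ is *critical* at a negative assignment $q$ if $\ell$ is false at $q$ and $q^\ell$ is positive. Equivalently, $\ell$ is the only false literal of some term.

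**Definition 1** Fix a negative assignment $q$. For a variable $e$, let $e^-$ and $e^+$ be its literals that are false and true at $q$. Call $e$ *tight* if $e^-$ is critical at $q$, and *free* otherwise. The directed graph $G(q)$ on the variables has an arc $e\to y$ whenever some term contains $y^+$ and has $e^-$ as its only false literal.

**Property 1** *If $e\to y$ and $y$ is tight, then $y$ is biform and $e$ is its only predecessor. Hence the cycles of $G(q)$ are disjoint and consist of tight biform variables, and the only arc entering a vertex of a cycle is an arc of that cycle.*

*Proof.* Both $y^-$ and $y^+$ occur in $f$, so $y^+$ lies in only one term. □

**Property 2** *Let $X$ consist of at most one free variable, together with tight biform variables that each have a successor in $X$. Then $q^X$ is negative.*

*Proof.* Suppose $t$ is true at $q^X$. It has at least one literal false at $q$, and all such literals are on variables of $X$. If one of them is $e^-$ with $e$ tight, then $t=t_{e^-}$, and flipping the successor of $e$ falsifies $t$. Otherwise the free variable supplies the only literal of $t$ false at $q$, contradicting freeness. □

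**Property 3** *If $q^X$ is negative, every tight member of $X$ has a successor in $X$. If all members of $X$ are tight, then $q^X$ is negative if and only if $X$ is a union of cycles.*

*Proof.* A term whose only false literal is $e^-$, with $e\in X$, can be falsified at $q^X$ only by a successor of $e$. If all members are tight, choosing such successors gives an injection $X\to X$ by Property 1, hence a permutation. The converse is Property 2. □

**Property 4** *Let $e\to y$, where $e$ is biform and $y$ is tight and on no cycle. Then some free variable reachable from $y$ is not a successor of $e$.*

*Proof.* Since $t_{e^-}$ is prime, some negative assignment $q^X$ satisfies $t_{e^-}-y^+$. Then $X$ contains $y$ and no other successor of $e$. By Property 1 no cycle is reachable from $y$. By Property 3 we can therefore follow successors from $y$, inside $X$, until we reach a free variable. □

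The next definition does not depend on an assignment.

**Definition 2** The *conflict graph* of $f$ is the multigraph on its terms with an edge $x$ joining $t_x$ and $t_{\bar x}$ for each biform variable $x$. Consider a component with exactly one cycle, where two parallel edges count as a cycle.

- Its *guard* $F$ is the set of all unate literals in its terms.
- A *link* is a term on the cycle that consists exactly of $F$ and its two literals on cycle edges.
- The component is a *ring* if it has at least two links. The two biform literals of each link are then called *ends*.
- Leave a link along the edge of an end $\alpha$, and follow the cycle to the next link. The end through which we enter is the *partner* of $\alpha$.

For example, $ux\bar y\vee uy\bar z\vee uz\bar x$ is a ring with guard $\{u\}$, in which the partner of $x$ is $\bar x$. An end can be critical only at an assignment that satisfies the guard.

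**Property 5** *Let a negative assignment $q$ satisfy the guard $F$ of a ring. Then each term of the ring has exactly one false literal. The cycle variables take one of two fixed, complementary patterns of values, called states. In either state, the two ends of a link have opposite values, and so do partners. The cycle variables form a cycle of $G(q)$, and every free $w$ reachable from it has $w^+\in F$.*

*Proof.* The ring has as many edges as terms, its unate literals are true, and each edge falsifies exactly one of its two terms. So each term is falsified by exactly one edge, and all the edges are tight. Working inward from the leaves, each edge off the cycle falsifies its term farther from the cycle. Hence the cycle edges either all falsify their clockwise terms or all falsify their counterclockwise terms. The assertions follow. □

**Property 6** *Suppose an assignment satisfies the guard of a ring and falsifies all its terms other than links. Then it satisfies at least one of any two partners.*

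*Proof.* This is clear if the partners are complementary. Otherwise, deleting the links leaves between them a tree with $j\ge1$ terms and $j-1$ internal edges. Some term of the tree must be falsified by one of its two outer edges. The end on that edge is true. □

## 3 Intuition behind the algorithm

The subroutine scan receives a negative assignment and finds its critical literals. We let $\Lambda$ be the set of literals found critical so far, and $B$ the set of variables with both literals in $\Lambda$.

When a literal $\ell$ first enters $\Lambda$, scan spends $O(n)$ queries on a set $h(\ell)$ of literals that share a term with $\ell$. This set is never recomputed. It is used to guide later tests, and it enters a hypothesis only once the variable of $\ell$ is in $B$. For biform $\ell$ it turns out to be exactly $t_\ell$, unless $\ell$ is an end.

This exception is unavoidable, since the cyclic order of a ring is not determined by the function. However, we never need that order. We collect the pieces of rings that have so far changed state together, and join them in any cyclic order.

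**Definition 3** A literal $\ell$ whose variable is in $B$ is *exposed* if some scanned assignment satisfies $h(\ell)$. Its *signature* is the set $F=h(\ell)-\ell$, together with the list of values of $\ell$ at the scanned assignments that satisfy $F$.

Pair each exposed literal with its recorded partner. Put two pairs in the same *group* if they have the same two signatures. List a group as $(\alpha_1,\beta_1),\dots,(\alpha_s,\beta_s)$, where all the $\alpha_i$ have the same signature. The formula $H_0$ consists of

- the sets $h(\ell)$, for unexposed $\ell$ with variable in $B$, and
- for each group, the terms $F\cup\{\beta_i,\alpha_{i+1}\}$, with indices modulo $s$.

Section 4 shows that this is well defined and that $H_0$ covers every term with a variable in $B$. The remaining terms are treated as if they were monotone with respect to a negative *base* assignment $b$. For them we keep partial terms called *guesses*, each with a positive *witness*. An observed failure of monotonicity enlarges $\Lambda$. To *reset* a variable outside $B$ is to give it its value in $b$.

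---

**Figure 1: The Algorithm.** Initially $\Lambda$ is empty and there are no guesses. Values of $f$ are obtained by membership queries.

**learn**

1. Ask the equivalence query TRUE, and halt on "yes". Otherwise let $b$ be the counterexample, and scan($b$).
2. While some $\ell\in\Lambda$ with variable outside $B$ is true at $b$: if $f(b^\ell)=0$ then $b\leftarrow b^\ell$, else scan($b$).
3. For each literal $\ell$ with variable in $B$ that this line has not yet processed: delete every guess $A\subseteq h(\ell)$ whose witness satisfies $h(\ell)$.
4. Let $H$ consist of $H_0$ and the guesses. Ask the equivalence query $H$, and halt on "yes". Otherwise let $a$ be the counterexample.
5. If $H(a)=0$, shrink($a$).
6. Else if $H_0(a)=1$, scan($a$).
7. Else choose a guess $A$ satisfied by $a$. Obtain $p$ from $a$ by resetting all variables outside $B$ that do not occur in $A$. If $f(p)=1$ then walk($a,p$), else delete $A$.
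8. Go to 2.

**shrink**($a$)

1. Set $p\leftarrow a$ and $A\leftarrow\emptyset$. Take in turn each $x\notin B$ on which $a$ and $b$ differ. If $f(p^x)=1$, set $p\leftarrow p^x$. Otherwise set $c_x\leftarrow p^x$, and add to $A$ the literal of $x$ true at $p$.
2. If $f(p^x)=1$ for some variable $x$ of $A$, walk($c_x,p^x$).
3. Else if some $\ell\in A$ is not in $\Lambda$, scan($p^\ell$).
4. Else make $A$ a guess with witness $p$.

**walk**($c,p$), for $c$ negative and $p$ positive

Starting from $c$, flip one at a time the variables on which $c$ and $p$ differ. Scan the assignment just before the first positive one.

**scan**($q$), in the notation of Definition 1

1. Record $q$ and find the tight variables. Call a tight $e$ *new* if $e^-\notin\Lambda$. For each new $e$, add $e^-$ to $\Lambda$ and set $h(e^-)\leftarrow\{e^-\}$. Below, $K$ is the graph with an arc $e\to y$ whenever $e$ is tight and $y^+$ is currently in $h(e^-)$.
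2. For each new $e$ and each free $y$, test($e,y,\emptyset$).
3. While there is an untested pair of a new $e$ and a tight $y$, and a path $P$ in $K$ that avoids $e$ and leads from $y$ to a free $w$ with $w^+\notin h(e^-)$: test($e,y,P-y$).
4. Using $K$ as line 3 left it, do the following for each new $e$. Let $Z_e$ be the set of variables with a path to $e$, including $e$. If exactly one $y\in Z_e$ has no incoming arc, record $y^+$ as the partner of $e^-$. If in addition $f(q^{Z_e})=0$, add $y^+$ to $h(e^-)$ and note the pair $(y^+,q^{Z_e})$.
5. For each pair $(\ell,c)$ noted in this call: if $\ell$ is still not in $\Lambda$, scan($c$).

**test**($e,y,X$)

If $f(q^{X+e})=1$ and $f(q^X)=f(q^{X+e+y})=0$, add $y^+$ to $h(e^-)$ and note the pair $(y^+,q^{X+e+y})$.

---

## 4 Proof of the Upper Bound

**Correctness of scan.** The central technical lemma is proved in the appendix.

**Lemma 1** *Whenever an outermost call of scan returns, $h(\ell)\subseteq\Lambda$ for all $\ell\in\Lambda$. Moreover, for each biform $\ell\in\Lambda$:*

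1. *if $\ell$ is not an end, then $h(\ell)=t_\ell$;*
2. *if $\ell$ is an end of a ring with guard $F$, then $h(\ell)=F+\ell$, and the recorded partner of $\ell$ is correct.*

**Correctness of $H_0$.** Call a ring *open* if assignments satisfying its guard have been scanned in both states. By Property 5, all ends of an open ring have their variables in $B$, and each end is true in one state. So they are all exposed.

Conversely, let $\ell$ be exposed. A negative assignment satisfies $h(\ell)$, so $\ell$ is an end by Lemma 1. The ring has been scanned with $\ell$ true, and also with $\ell$ critical, so it is open. Thus the exposed literals are exactly the ends of open rings. For the same reason,

$$\text{if both ends of a link are in }\Lambda,\text{ its ring is open and their variables are in }B. \tag{1}$$

By Property 5, partners have complementary lists of values, and all pairs of an open ring fall in one group. In particular $s\ge2$ in Definition 3. Complementary ends are partners, so $\beta_i$ and $\alpha_{i+1}$ are not complementary. Hence $H_0$ is well defined.

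Let $f_B$ be the set of terms of $f$ that contain a variable of $B$.

**Lemma 2** *At line 4 of learn:*

1. *$H_0$ is dominated by $f_B$, and all its literals are in $\Lambda$.*
2. *Every assignment satisfying $f_B$ satisfies $H_0$.*
3. *If a negative assignment $a$ satisfies $H_0$, then scan($a$) enlarges $\Lambda$ or increases the number of groups.*

*Proof.* (1) The terms made for a group use the same multiset of literals as the links of its rings. Every other term of $H_0$ is either a term of $f_B$ that is not a link of a ring, or a set $F+\ell$ inside a link of a ring that is not open. By (1), such a link contributes at most one set. This proves domination. Membership in $\Lambda$ follows from Lemma 1.

(2) Let $t$ contain a literal $\ell$ with variable in $B$. If $\ell$ is unexposed, $H_0$ contains $h(\ell)\subseteq t$. Otherwise $t$ is a link of an open ring, with guard $F$.

In an open ring, each term other than a link has a biform literal that was critical in a scanned state. The term equals $h$ of that literal, and so is contained in $\Lambda$. The ends are in $\Lambda$ too. Hence all biform variables of the ring are in $B$, and all its terms other than links belong to $H_0$.

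Now let $a$ satisfy $F$ and falsify $H_0$, and consider the group containing the ends of $t$. Property 6 shows that at least one of $\alpha_i,\beta_i$ is true at $a$, for each $i$. At most one of $\beta_i,\alpha_{i+1}$ is true. So if $\alpha_{i+1}$ is true, then $\beta_i$ is false and $\alpha_i$ is true. Going around the group, either all the $\alpha_i$ are false or all the $\beta_i$ are false. By Property 5, $t$ contains one of each kind, so $t(a)=0$.

(3) If $a$ satisfies $h(\ell)$ for an unexposed $\ell$, then $\ell$ is an end of a ring that is not open. The other end of $t_\ell$ is critical at $a$, and by (1) it is not yet in $\Lambda$.

If instead $a$ satisfies $F\cup\{\beta_i,\alpha_{i+1}\}$, then $\alpha_i$ is false at $a$ by Property 5. After the scan, the signature of $\alpha_{i+1}$ differs from those of both $\alpha_i$ and $\beta_i$. So the group splits. Groups never merge, because different signatures stay different. □

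**Correctness of walk and shrink.**

**Lemma 3** *After line 2 of learn, resetting a variable makes no false literal of $\Lambda$ true. Consequently, every call of walk enlarges $\Lambda$.*

*Proof.* The first statement is the exit condition of line 2. In both calls of walk, the positive assignment is obtained from the negative one by resets. The reset that first makes $f$ true exhibits a critical literal, and that literal is outside $\Lambda$. □

**Lemma 4** *Each guess $A$ can be given, when it is created, an owner $t\in f$ that contains $A$ and is satisfied by its witness, so that:*

1. *at creation, $A\subseteq\Lambda$, the literals of $t\setminus A$ are true at $b$, and the witness satisfies no other current guess;*
2. *current guesses always have distinct owners;*
3. *at line 4 of learn, no current guess has its owner in $f_B$.*

*Proof.* Suppose shrink($a$) creates $A$ with witness $p$. Then $A\subseteq\Lambda$ by line 3 of shrink. All literals of $H$ are in $\Lambda$, and $H(a)=0$, so $H(p)=0$ by Lemma 3. Thus $p$ satisfies no current guess, and by Lemma 2 no term of $f_B$.

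Let the owner $t$ be any term true at $p$. Flipping any variable of $A$ makes $p$ negative, so $A\subseteq t$. The other variables of $t$ are outside $B$, and $p$ agrees with $b$ on them. No other current guess is owned by $t$, since $p$ would satisfy that guess. This proves parts 1 and 2.

For part 3, suppose the variable of some $\ell\in t$ later enters $B$. If $A\subseteq h(\ell)$, the next execution of line 3 of learn deletes $A$, because $h(\ell)\subseteq t$ is satisfied by $p$. Otherwise, by Lemma 1, $t$ is a link $F\cup\{\ell,\ell'\}$ of a ring, and $\ell'\in A\subseteq\Lambda$. By (1), the variable of $\ell'$ has now entered $B$ too. Also $\ell\notin A$, since otherwise (1) would have put $t$ in $f_B$ when $A$ was created. So $A\subseteq h(\ell')\subseteq t$, and line 3 deletes $A$ when it processes $\ell'$. □

**Lemma 5** *At most $2L$ guesses are deleted, and at most $3L$ are created.*

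*Proof.* Line 3 of learn processes at most $L$ literals. Each deletes at most one guess: if two qualified, the witness of the younger would satisfy $h(\ell)$, and hence the older, contrary to Lemma 4.

Suppose line 7 deletes a guess $A$ with owner $t$. Since $t\notin f_B$ and $t(p)=0$, some literal of $t\setminus A$ is now false at $b$. It was true at $b$ when $A$ was created, so its variable was flipped in $b$ during the life of $A$. Charge the deletion to this occurrence in $t$.

A variable is flipped in $b$ at most once, since a second flip would require both its literals to be in $\Lambda$. Guesses with the same owner have disjoint lives. So no occurrence is charged twice, and line 7 deletes at most $L$ guesses.

Finally, current guesses have distinct owners, so there are at most $L$ of them at any time. □

**Proof of Theorem 1.** The algorithm halts only with a correct hypothesis. The first hypothesis has no literals. In later ones, $H_0$ is dominated by $f_B$, and the guesses are subsets of distinct terms outside $f_B$. So every hypothesis is dominated by $f$.

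By Lemmas 2 and 3, each counterexample at line 4 leads to one of the following events.

- The set $\Lambda$ grows. Its literals occur in $f$, so this happens at most $L$ times.
- The number of groups grows. It never exceeds the number of rings, so this happens at most $L$ times.
- A guess is deleted at line 7. This happens at most $L$ times.
- A guess is created. This happens at most $3L$ times.

With the first and last queries, there are at most $6L+2$ equivalence queries.

Each iteration of line 2 of learn flips a variable of $b$ for the only time, or adds a variable to $B$. There are at most $2L$ such iterations. Each recursive call of scan enlarges $\Lambda$. Hence there are $O(L)$ scans in all.

A scan makes $n$ membership queries, plus $O(n)$ for each new variable. New variables correspond to additions to $\Lambda$, so there are at most $L$ over the whole run. Outside scan, a counterexample costs $O(n)$ membership queries. The total is $O(nL)$, and the running time is clearly polynomial.

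If $f$ is read-twice, then $L\le2n$, and every formula dominated by $f$ is read-twice. Writing the membership queries takes $O(n^3)$ time. Setting up $K$ takes $O(n^2)$ per scan. For each new $e$, the paths in line 3 of scan come from one backward search from the eligible free variables, extended as $K$ gains arcs. This search and line 4 take $O(n^2)$ per new variable.

Maintaining signatures takes $O(n)$ for each of the $O(n^2)$ pairs of a literal and a scanned assignment. Forming the groups by radix sort takes $O(n^2)$ per hypothesis, and line 3 of learn takes $O(n^2)$ per literal. The total is $O(n^3)$ on a unit cost RAM. □

## 5 Proof of the Lower Bounds

Identify an assignment with the set of variables that it makes true, and let $V$ be the set of all variables. For a permutation $\sigma$ with $\sigma(1)=1$ and $\sigma(n)=n$, let

$$f_\sigma=\bigvee_{i<n}\bar x_{\sigma(i)}\,x_{\sigma(i+1)}.$$

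This formula is read-twice. It is false exactly on the *prefixes* $\{x_{\sigma(1)},\dots,x_{\sigma(i)}\}$, for $0\le i\le n$.

**Lemma 6** *Let $N$ be a set of prefixes that includes those of sizes $0,1,n-1,n$, but not all prefixes. No biform-twice DNF formula is false exactly on $N$.*

*Proof.* Suppose $H$ is such a formula. Take consecutive members $P\subset P'$ of $N$ for which $M=P'\setminus P$ has at least two elements. Then $x_1,x_n\notin M$.

Let $x\in M$. Since $H(V)=0$ and $H(V-x)=1$, the literal $\bar x$ occurs in $H$. Since $H(P)=0$ and $H(P+x)=1$, some term containing $x$ is true at $P+x$. It is the only term containing $x$. It is false at $P'$, so it contains $\bar y$ for some $y\in M$.

Thus every term with an unnegated variable of $M$ is false at the assignment $M$. Any other term true at $M$ would also be true at $\emptyset$. Hence $H(M)=0$. But $M$ is nonempty and omits $x_1$, so $M\notin N$. □

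**Proof of Theorem 2(a).** The teacher keeps a set $N$ of prefixes, initially the four in Lemma 6. To *probe* a set $W\notin N$ is to evaluate $f_\sigma(W)$. The probe is a *hit* if $W$ is a prefix, in which case $W$ joins $N$, and a *miss* otherwise.

A membership query outside $N$ is answered by a probe. On an equivalence query $H$, the teacher returns the first member of $N$ satisfying $H$, if there is one. Otherwise it probes the first $W\notin N$ with $H(W)=0$, which exists by Lemma 6 while $N$ is incomplete. On a miss it returns $W$ as a counterexample. On a hit it repeats. Each query therefore causes at most one miss.

Suppose the learner makes at most $Q$ queries, and put $k=n-3$. Fix its coins so that it succeeds for at least $(n-2)!/2\ge k!$ permutations. Stop each run when the learner halts or $N$ is complete.

A run is determined by its string of hits and misses. These strings form a prefix-free set, and each has at most $k$ hits and $Q$ misses. Padding them to exactly $k$ hits and $Q$ misses shows that there are at most $\binom{Q+k}{k}$ of them. Each string accounts for success on at most one permutation, because it determines either the output or all the prefixes. Therefore

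$$k!\le\binom{Q+k}{k}\le\frac{(Q+k)^k}{k!}.$$

Since $(k!)^2\ge(k^2/8)^k$, we get $Q\ge k^2/8-k$. □

**Proof of Theorem 2(b).** Put $k=c+2$ and $r=\lfloor n/k\rfloor$. Partition the first $kr$ variables uniformly at random into ordered blocks $D_1,\dots,D_r$ of size $k$. For each block $\{z_1,\dots,z_k\}$, the target has the terms $z_1\bar z_2,\dots,z_k\bar z_1$. It is read-twice, and is false exactly on the assignments that are constant on every block.

Let $R_j=D_{j+1}\cup\dots\cup D_r$. Let $g_j$ be false exactly on the assignments that are constant on each of $D_1,\dots,D_j,R_j$. An imaginary teacher starts with $j=0$ and answers membership queries according to $g_j$. On an equivalence query $H\not\equiv g_j$, it returns the first assignment on which they differ. If $H\equiv g_j$, it returns $D_{j+1}$, which is a true counterexample, and increments $j$.

Suppose the learner makes at most $r/2$ equivalence queries, so that $\rho=r-j\ge r/2$ throughout. Given the history, the partition of $R_j$ is uniform. An answer based on $g_j(W)$ is wrong only if $W\cap R_j$ is a union of $s$ blocks with $0<s<\rho$. For a fixed $W$, this has probability at most

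$$\binom{\rho}{s}\Big/\binom{k\rho}{ks}\le\binom{\rho}{s}^{1-k}\le(r/2)^{1-k}=O(n^{-c-1}).$$

So all answers are truthful with probability $1-o(1)$. The final output is correct with probability $o(1)$, since the remaining partition is uniform. A real teacher can imitate the imaginary one for as long as the answers are truthful. Against it the learner succeeds with probability $o(1)$, a contradiction for large $n$. □

## Appendix

**Proof of Lemma 1.** We use induction over the executions of lines 1–4 of scan. Along with parts 1 and 2, we maintain the following for all $\ell\in\Lambda$, biform or not:

$$\text{every literal of }h(\ell)\text{ lies in a common term of }f\text{ with }\ell. \tag{2}$$

Consider the scan of $q$, and write $G=G(q)$. Successors, cycles and reachability refer to $G$ unless $K$ is named. Statement (2) has two consequences.

- An arc of $K$ leaving a biform variable is an arc of $G$. By Property 1, a path of $K$ that starts at the head of an arc of $G$ is therefore a path of $G$.
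- An arc of $K$ entering a vertex $y$ of a cycle is an arc of that cycle. Indeed, $y^+$ lies in only one term, and that term has only one false literal.

*The additions are sound.* If test($e,y,X$) succeeds, every term true at $q^{X+e}$ contains both $e^-$ and $y^+$, and $y^+$ is critical at $q^{X+e+y}$.

Suppose line 4 adds $y^+$ to $h(e^-)$. All members of $Z_e$ are tight, so $Z_e$ is a union of cycles by Property 3. By the second consequence above, it is the single cycle through $e$. All its vertices reach $e$ in $K$, so the vertex $y$ with no incoming arc is the successor of $e$ on the cycle. Hence $y^+\in t_{e^-}$, and $y^+$ is critical at $q^{Z_e}$.

This proves (2). It also shows that line 5 puts every added literal in $\Lambda$, so that $h(\ell)\subseteq\Lambda$ when the outermost call returns.

*Which arcs are found.* Take $K$ as it is at the end of line 3. Call an arc of $G$ *missing* if its tail is biform and it is not in $K$. If the tail $e$ of a missing arc is not new, then by induction $e^-$ is an end, and the arc belongs to the cycle of its ring.

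**Claim A.** *No arc into a free variable is missing.*

Let $e\to y$, with $e$ biform and $y$ free. We may assume that $e$ is new. Then $q^e$ is positive, and $q^{\{e,y\}}$ is negative by Property 2. So the test in line 2 succeeds.

**Claim B.** *If $e\to y$ is missing, then every free variable reached from $y$ by a path of $K$ avoiding $e$ is a successor of $e$.*

If $e$ is not new, this follows from Property 5, because its link contains the guard. Let $e$ be new, and suppose the claim fails. The variable $y$ is tight by Claim A. Since line 3 has terminated, it tested the pair $(e,y)$, using some path $P$ that ends in a free $w$ with $w^+\notin h(e^-)$.

By Claim A, $w$ is not a successor of $e$. Neither are the tight members of $P-y$, since their unique predecessors lie in $P$. Thus $q^{P-y+e}$ satisfies $t_{e^-}$. Both $q^{P-y}$ and $q^{P+e}$ are negative by Property 2. So the test succeeded, a contradiction.

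**Claim C.** *Every missing arc lies on a cycle.*

Suppose $e\to y$ is missing and on no cycle. By Property 1, no cycle is reachable from $y$. We may therefore choose the arc so that no missing arc is reachable from $y$. By Claim A and Property 4, there is a path from $y$ to a free variable that is not a successor of $e$. This path lies in $K$. It avoids $e$, since otherwise $e\to y$ would lie on a cycle. This contradicts Claim B.

**Claim D.** *If a cycle $\Gamma$ has at least two missing arcs, the terms supplying them are links of a ring.*

List the missing arcs in cyclic order as $e_i\to y_i$, with indices modulo $r\ge2$. Let $E_i$ be the set of free successors of $e_i$. Let $W_i$ be the set of free variables reachable from $y_i$ in $K$.

Paths of $K$ from $y_i$ can follow $\Gamma$ as far as $e_{i+1}$ and no farther. Once they leave $\Gamma$ they never return, so they avoid $e_i$. Claims A and B give

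$$E_{i+1}\subseteq W_i\subseteq E_i\qquad\text{for all } i.$$

Hence all these sets equal one set $E$. By Claim C, every free variable reachable from $\Gamma$ lies in some $W_i$, and so in $E$. By Properties 1 and 4, $e_i$ has no tight successor other than $y_i$. With $F=\{w^+:w\in E\}$, we obtain

$$t_{e_i^-}=F\cup\{e_i^-,y_i^+\}.$$

Each literal of $F$ occurs at least twice, so it is unate.

Let $D$ be the set of tight variables reachable from $\Gamma$. They are all biform. The terms $t_{z^-}$, for $z\in D$, are distinct. They contain both occurrences of each variable of $D$, and their other literals lie in $F$. So they form a component of the conflict graph with $|D|$ vertices and $|D|$ edges. Its guard is $F$, and the terms $t_{e_i^-}$ are links. This proves the claim.

*Conclusion.* Let $e$ be new and biform. Suppose first that $e^-$ is not an end. If no arc leaving $e$ is missing, then $h(e^-)=t_{e^-}$. Otherwise, by Claims C and D, exactly one such arc $e\to y$ is missing, and it is the only missing arc of a cycle $\Gamma$. Then $Z_e=\Gamma$, the only vertex of $Z_e$ with no incoming arc is $y$, and $q^\Gamma$ is negative. So line 4 adds $y^+$, and again $h(e^-)=t_{e^-}$.

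Suppose now that $e^-$ is an end of a ring with guard $F$. Then $q$ satisfies $F$, and by Property 5 the ring gives a cycle $\Gamma$ of $G$. The variables of $F$ are free, since the complements of unate literals do not occur in $f$.

The arc of $\Gamma$ supplied by each link is missing. If its tail is not new, this holds by induction. If its tail $z$ is new, line 2 puts $F$ into $h(z^-)$, and by Property 5 line 3 then has no path with which to test the arc. There are at least two links, so by Claim D no other arc of $\Gamma$ is missing.

Thus $Z_e$ is the stretch of $\Gamma$ from the preceding link to $e$. If $y$ is its first vertex, then $y^+$ is the partner of $e^-$, as line 4 records. Finally, $Z_e$ is a nonempty proper subset of $\Gamma$, so $q^{Z_e}$ is positive by Property 3. Line 4 adds nothing, and $h(e^-)=F+e^-$. □
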